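\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Mcom}{\mathcal M_{\mathrm{com}}}
\begin{document}

\title{Common Sufficient Algebras for Double Markovity
via Schur's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical probability, the conditions
$I(A;C\mid BD)=I(A;B\mid CD)=0$ say that $BD$ and $CD$ each
determine the conditional law of $A$ given $BCD$. Hayashi and Zhao
proved a counterpart for finite-dimensional quantum states that
satisfy these conditions: the partial-trace adjoints map the minimal
sufficient algebras on $BD$ and $CD$ isomorphically onto the one on
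$BCD$. They also characterized, through representations of this
algebra, the isometries whose output is classical on a register $J$
and satisfies $I(A;BC\mid JD)=0$.

We give a short proof of both theorems, with no rank assumption.
Relative entropy is an integral of minima of quadratic functions.
By Schur's lemma, an operator that intertwines the minimizers acts
trivially on the irreducible blocks of the state. Applied to a
commutant, this identifies the minimal sufficient algebra. Applied
to Kraus operators, it gives the isomorphisms. The only results
quoted are strong subadditivity, the Schwarz inequality, and the
double commutant theorem for matrices. The proof does not use Petz's
recovery theorem, the cocycle criterion for sufficiency, the
Koashi--Imoto theorem, or an ergodic theorem.
\end{abstract}

\section{Introduction}\label{sec:introduction}
\subsection{Double Markovity and the common algebra}
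Suppose that random variables $A,B,C,D$ take finitely many values
and satisfy the double Markov conditions
\begin{equation}
 I(A;C\mid BD)=0,\qquad I(A;B\mid CD)=0.
 \label{eq:double-markov}
\end{equation}
Then $p(a\mid b,d)=p(a\mid b,c,d)=p(a\mid c,d)$ whenever
$p(b,c,d)>0$. The three observations $BD$, $CD$ and $BCD$ therefore
have one minimal sufficient statistic for $A$, namely its
conditional law. For the role of this fact in proofs of Gaussian
extremality, see \cite{HZ1}.

Hayashi and Zhao \cite{HZ2} found the quantum form of this
statement. Measuring $A$ in a finite-dimensional state
$\rho_{ABCD}$ prepares a family of states on each of the three
observed systems, and each family has a minimal sufficient algebra.
Their Theorem~1 identifies the three algebras under
\eqref{eq:double-markov} and provides a state-preserving conditional
expectation onto the common one. Their Theorem~2 determines when an
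isometry can move this algebra into $D$ and a classical register
$J$. We prove both results in full, as Theorems~\ref{thm:common}
and~\ref{thm:representation} below.

\subsection{Earlier approaches to sufficient algebras}
The proof in \cite{HZ2} first obtains recovery channels from Petz's
theorem \cite{Petz86,HJPW} and regularizes the state. It then uses
the theorems of Jen\v{c}ov\'a and Petz \cite{JP} to generate the
minimal algebras by Connes cocycles, to transport the cocycles, and
to obtain the conditional expectation. The isomorphisms come from
multiplicative domains. The blocks of the algebra are identified by
the preservation theorem of Koashi and Imoto \cite{KI}.

A second proof can be assembled from the literature. It also starts
from Petz's theorem. One constructs the minimal algebra by a mean
ergodic theorem, following {\L}uczak \cite{Luczak}, and applies
Kuramochi's uniqueness theorem \cite[Theorem~1]{Kuramochi}. The
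block form then comes from the structure of conditional expectations
\cite[Appendix~A]{HJPW}. Van Luijk and Wilming \cite{LW} extend this
approach to positive maps. The closest earlier statements to our
Proposition~\ref{prop:markov} are the block descriptions of
sufficient channels in \cite{MP,JP} and \cite[Theorem~4]{GLW}.

\subsection{A direct route through Schur's lemma}
Both proofs construct the algebra abstractly and find its blocks
afterwards. We start from the blocks, which are obtained by
splitting the state into irreducible pieces. The algebra and the
conditional expectation are then explicit. One fact remains to be
proved: an operator that intertwines the minimizers of certain
quadratic functions acts only on the multiplicity spaces of the
pieces (Lemma~\ref{lem:schur}). We use it twice.
\begin{itemize}
 \item Every sufficient algebra contains the minimizers. The lemma
 applies to its commutant and proves minimality
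 (Proposition~\ref{prop:algebra}).
 \item When a conditional mutual information vanishes, the Kraus
 operators of the partial trace intertwine the minimizers. The lemma
 applies to them and gives the isomorphism, together with the
 intertwining relation of Theorem~\ref{thm:representation}
 (Proposition~\ref{prop:markov}).
\end{itemize}

The analytic ingredients are known, and we include their short
proofs. The quadratic formula for relative entropy is due to Pusz
and Woronowicz, Kosaki, and Donald \cite{PW,Kosaki,Donald}. The
minimizers are resolvents of a relative modular operator applied to
the identity. Deriving a resolvent identity from equality of
relative entropies is the first step of Petz's argument
\cite{Petz03}. Jen\v{c}ov\'a and Ruskai \cite[Section~3]{JR} derive
such identities too, and then appeal to sufficiency theory for the
block structure. Our contribution is to pass from this first step
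straight to the blocks, by Lemma~\ref{lem:schur}.

Section~\ref{sec:preliminaries} fixes the definitions and proves the
two lemmas. Section~\ref{sec:main} proves the theorems, and
Section~\ref{sec:applications} treats two special cases. All Hilbert
spaces are finite dimensional, and logarithms are natural. The
operators on $\mathcal H$ form the algebra $\mathcal L(\mathcal H)$,
and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We often omit the
factor $I_A$.

\section{Preliminaries}\label{sec:preliminaries}
\subsection{Conditional states and sufficient algebras}
We use the definitions of \cite{HZ2}. For a state $\rho_{AY}$, let
$P_Y$ be the support projection of $\rho_Y$, and put
$\mathcal K_Y:=P_Y\mathcal H_Y$ and
$\mathcal N_Y:=\mathcal L(\mathcal K_Y)$. We regard $\rho_{AY}$ as a
state on $\mathcal H_A\otimes\mathcal K_Y$, so $\rho_Y$ is
invertible. Operators on $\mathcal K_Y$ are extended by zero when
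needed.

Let $\mathcal F_+$ be the set of effects $0\le F\le I_A$ with
$p_F:=\Tr(\rho_AF)>0$. For $F\in\mathcal F_+$, put
\begin{align*}
 \rho_{Y|F}&:=p_F^{-1}\Tr_A[(F\otimes I_Y)\rho_{AY}],\\
 \phi_{Y|F}(x)&:=\Tr(\rho_{Y|F}\,x)\qquad(x\in\mathcal N_Y).
\end{align*}
These states form the experiment $\mathsf S_Y$, which includes
$\rho_{Y|I_A}=\rho_Y$. Let $\mathcal F_0\subset\mathcal F_+$ consist
of the effects for which both $F$ and $I_A-F$ are invertible. This
set spans $\mathcal L(\mathcal H_A)$. For $F\in\mathcal F_0$ the
state $\rho_{Y|F}$ is invertible on $\mathcal K_Y$, since
$F\ge\varepsilon I_A$ gives $p_F\rho_{Y|F}\ge\varepsilon\rho_Y$.

A unital $*$-subalgebra $\mathcal A\subseteq\mathcal N_Y$ is
\emph{sufficient} if some unital $2$-positive map
$\alpha:\mathcal N_Y\to\mathcal A$ satisfies
$\phi_{Y|F}\circ\alpha=\phi_{Y|F}$ for all $F\in\mathcal F_+$. The
\emph{minimal sufficient algebra} $\mathcal M(\mathsf S_Y)$ is the
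intersection of all sufficient subalgebras. That it is itself
sufficient will be proved below.

With $S$ the von Neumann entropy, write
$I(A;R)=S(A)+S(R)-S(AR)$ and $I(A;Z\mid R)=I(A;RZ)-I(A;R)$. The
relative entropy is
$D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. We quote three
standard facts.
\begin{itemize}
 \item \emph{Strong subadditivity} \cite{LR}: $I(A;Z\mid R)\ge0$.
 Consequently, a channel on $A$ cannot increase $I(A;Z\mid R)$, and
 a channel on $R$ cannot increase $I(A;R)$.
 \item \emph{Schwarz inequality} \cite{Choi}: a unital $2$-positive
 map satisfies $\alpha(x)^*\alpha(x)\le\alpha(x^*x)$.
 \item \emph{Double commutant theorem}: a unital $*$-algebra of
 matrices satisfies $\mathcal A''=\mathcal A$.
\end{itemize}

\subsection{A quadratic formula for relative entropy}
\begin{lemma}[cf. \cite{PW,Kosaki,Donald}]\label{lem:quadratic}
Let $\rho,\sigma$ be invertible states on $\mathcal K$. For $t>0$,
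the function
\begin{equation}
 q_t(x):=\Tr[\rho(I-x)(I-x)^*]+t\Tr(\sigma x^*x)
 \label{eq:quadratic}
\end{equation}
has a unique minimizer $x_t\in\mathcal L(\mathcal K)$. For small $t$,
\begin{equation}
 x_t=\sum_{n\ge0}(-t)^n\rho^{-n}\sigma^n.
 \label{eq:series}
\end{equation}
The minimum $v_t:=q_t(x_t)$ is continuous in $t$, and
\begin{equation}
 D(\rho\|\sigma)
 =\int_0^\infty\Bigl(\frac1{1+t}-\frac{v_t}{t}\Bigr)\,dt.
 \label{eq:integral}
\end{equation}
\end{lemma}

\begin{proof}
Choose orthonormal eigenbases with $\rho e_a=r_ae_a$ and
$\sigma f_b=s_bf_b$. Put $c_{ab}=\langle e_a|f_b\rangle$ and
$x_{ab}=\langle e_a|x|f_b\rangle$. Then
\[
 q_t(x)=\sum_{a,b}\bigl(r_a|c_{ab}-x_{ab}|^2+ts_b|x_{ab}|^2\bigr).
\]
Each summand is minimized exactly at $x_{ab}=c_{ab}/(1+ts_b/r_a)$.
The geometric series gives \eqref{eq:series}, and substitution gives
\[
 \frac{v_t}{t}=\sum_{a,b}\frac{r_a|c_{ab}|^2}{t+r_a/s_b}.
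\]
The weights $r_a|c_{ab}|^2$ sum to one, and
$\int_0^\infty(\frac1{1+t}-\frac1{\lambda+t})\,dt=\log\lambda$. So
the integral in \eqref{eq:integral} equals
$\sum_{a,b}r_a|c_{ab}|^2\log(r_a/s_b)=D(\rho\|\sigma)$.
\end{proof}

For $F\in\mathcal F_0$, we write $q_t^{Y|F}$, $x_t^{Y|F}$ and
$v_t^{Y|F}$ for these objects when
$(\rho,\sigma)=(\rho_{Y|F},\rho_Y)$.

\subsection{Irreducible blocks and their intertwiners}
Call a state $\omega$ on $\mathcal H_A\otimes L$ \emph{irreducible}
if it commutes with no orthogonal projection on $L$ other than $0$
and $I_L$. A normal operator on $L$ that commutes with such a state
is a scalar, because its spectral projections commute with the state
too. Call $\omega$ and $\omega'$ \emph{equivalent} if
$\omega'=u\omega u^*$ for a unitary $u:L\to L'$.

\begin{definition}
A \emph{minimal decomposition} of $\rho_{AY}$ has the form
\begin{equation}
 \mathcal K_Y=\bigoplus_jL_j\otimes G_j,\qquad
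 \rho_{AY}=\bigoplus_j\omega_j\otimes\tau_j,
 \label{eq:blocks}
\end{equation}
where the states $\omega_j$ on $\mathcal H_A\otimes L_j$ are
irreducible and pairwise inequivalent, and each $\tau_j$ is a
positive definite operator on $G_j$.
\end{definition}

This is the minimal Koashi--Imoto decomposition of
\cite[Definition~1]{HZ2}, with the block probabilities absorbed into
the $\tau_j$. Its existence is elementary (cf.
\cite[Section~IV-A]{HZ1}). Split $\mathcal K_Y$ along projections
that commute with $\rho_{AY}$ until no piece splits further. On each
piece, $\rho_{AY}$ is a multiple of an irreducible state, with
positive weight because $\rho_Y$ is invertible. Collect the
equivalent pieces, and let $\tau_j$ be the diagonal matrix of the
weights in the $j$th class. We will not need uniqueness.

Let $\rho_{AR}$ be a second state with the same marginal on $A$.
Given minimal decompositions of both states, identify their
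equivalent blocks by unitaries. We can then write
\begin{equation}
 \mathcal K_R=\bigoplus_jL_j\otimes G'_j,\qquad
 \rho_{AR}=\bigoplus_j\omega_j\otimes\tau'_j
 \label{eq:blocks-R}
\end{equation}
with the same list $(L_j,\omega_j)$ as in \eqref{eq:blocks}. When
comparing two states in this way, we allow $G_j=0$ or $G'_j=0$ for a
block that occurs in only one of them.

\begin{lemma}[Intertwiners of the minimizers]\label{lem:schur}
Let $k:\mathcal K_Y\to\mathcal K_R$ be a linear map with
\begin{equation}
 x_t^{R|F}k=k\,x_t^{Y|F}\qquad(t>0,\ F\in\mathcal F_0).
 \label{eq:intertwine-minimizers}
\end{equation}
Then $k=\bigoplus_jI_{L_j}\otimes k_j$ for some linear maps
$k_j:G_j\to G'_j$.
\end{lemma}

\begin{proof}
For linear maps $y:\mathcal K_Y\to\mathcal K_R$, define
\[
 \Delta(y):=\rho_R\,y\,\rho_Y^{-1},\qquad
 \Delta_F(y):=\rho_{R|F}\,y\,\rho_{Y|F}^{-1}.
\]
Inserting \eqref{eq:series} in \eqref{eq:intertwine-minimizers}
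gives $\rho_{R|F}^{-n}\rho_R^nk=k\rho_{Y|F}^{-n}\rho_Y^n$ for all
$n\ge0$. This says $\Delta^n(k)=\Delta_F^n(k)$. Hence
$g(\Delta)k=g(\Delta_F)k$ for every polynomial $g$.

The map $\Delta$ is diagonalizable with positive eigenvalues. Thus
$k$ is a sum of components $y=g(\Delta)k$ with $\Delta(y)=\mu y$,
where the polynomial $g$ and the number $\mu>0$ do not depend on
$F$. It is enough to show that each such $y$ has the asserted form.
We have
\[
 \Delta_F(y)=\Delta_F\,g(\Delta_F)k=\Delta\,g(\Delta)k=\mu y,
\]
that is, $\rho_{R|F}\,y=\mu\,y\rho_{Y|F}$. Multiply by $p_F$. Since
$\mathcal F_0$ spans $\mathcal L(\mathcal H_A)$, we obtain
\begin{equation}
 \rho_{AR}\,y=\mu\,y\,\rho_{AY}.
 \label{eq:scaled}
\end{equation}

The rest is the argument of Schur's lemma. In eigenbases of the
$\tau_j$ and $\tau'_i$, the map $y$ is a matrix whose entries are
maps $c:L_j\to L_i$. By \eqref{eq:scaled}, each entry satisfies
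\[
 \omega_ic=\lambda c\,\omega_j,\qquad
 c^*\omega_i=\lambda\omega_jc^*
\]
for some $\lambda>0$, the second equation being the adjoint of the
first. Therefore $c^*c$ commutes with $\omega_j$ and $cc^*$ commutes
with $\omega_i$, and both are scalars. If $c\ne0$, then $c$ is a
multiple of a unitary $u$ with $\omega_i=\lambda u\omega_ju^*$.
Taking traces gives $\lambda=1$, so $i=j$ by inequivalence. Now $u$
commutes with $\omega_j$ and is a scalar. Thus the entries of $y$
vanish for $i\ne j$ and are scalars for $i=j$, as required.
\end{proof}

\section{The common sufficient algebra and its representations}
\label{sec:main}
\subsection{Block form of the minimal sufficient algebra}
\begin{proposition}\label{prop:algebra}
For any state $\rho_{AY}$ and any minimal decomposition
\eqref{eq:blocks},
\begin{equation}
 \mathcal M(\mathsf S_Y)=\bigoplus_j\mathcal L(L_j)\otimes I_{G_j}.
 \label{eq:algebra}
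\end{equation}
There is a conditional expectation $\mathbb E_Y$ from $\mathcal N_Y$
onto this algebra such that
\begin{equation}
 \begin{gathered}
 (\operatorname{id}_A\otimes\mathbb E_Y^*)(\rho_{AY})=\rho_{AY},\\
 \phi_{Y|F}\circ\mathbb E_Y=\phi_{Y|F}\qquad(F\in\mathcal F_+),
 \end{gathered}
 \label{eq:preservation}
\end{equation}
where $\mathbb E_Y^*$ is the trace adjoint.
\end{proposition}

\begin{proof}
Denote the right side of \eqref{eq:algebra} by $\mathcal M$. Let
$\Pi_j$ project onto $L_j\otimes G_j$, and put
$\hat\tau_j=\tau_j/\Tr\tau_j$. The map
\[
 \mathbb E_Y(x):=\bigoplus_j
 \Tr_{G_j}\bigl[(I_{L_j}\otimes\hat\tau_j)\Pi_jx\Pi_j\bigr]
 \otimes I_{G_j}
\]
is a conditional expectation onto $\mathcal M$. Its adjoint is the
channel
$s\mapsto\bigoplus_j\Tr_{G_j}(\Pi_js\Pi_j)\otimes\hat\tau_j$, which
fixes the state in \eqref{eq:blocks} and hence every conditional
state. This proves \eqref{eq:preservation} and shows that
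$\mathcal M$ is sufficient.

Let $\mathcal A$ be any sufficient algebra, with map $\alpha$, and
let $F\in\mathcal F_0$. Since $\alpha$ is unital and preserves
$\phi_{Y|F}$ and $\phi_{Y|I_A}$, the Schwarz inequality in each term
of \eqref{eq:quadratic} gives
$q_t^{Y|F}(\alpha(x))\le q_t^{Y|F}(x)$. The minimizer is unique, so
\[
 x_t^{Y|F}=\alpha\bigl(x_t^{Y|F}\bigr)\in\mathcal A.
\]
Every $k\in\mathcal A'$ therefore satisfies
\eqref{eq:intertwine-minimizers} with $R=Y$. By
Lemma~\ref{lem:schur}, it commutes with $\mathcal M$. Hence
$\mathcal M\subseteq\mathcal A''=\mathcal A$.
\end{proof}

\subsection{Markov chains and the common algebra}
Both theorems follow from a statement about one isometry
$V:\mathcal K_Y\to\mathcal H_R\otimes\mathcal H_Z$. Put
$\rho_{ARZ}:=V\rho_{AY}V^*$. The range of $V$ is the support of
$\rho_{RZ}$, so it lies in $\mathcal K_R\otimes\mathcal H_Z$. The
channel $\mathcal T(s):=\Tr_Z(VsV^*)$ sends $\rho_{Y|F}$ to
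$\rho_{R|F}$. Its adjoint is the unital completely positive map
\[
 \mathcal T^*:\mathcal N_R\to\mathcal N_Y,\qquad
 \mathcal T^*(x)=V^*(x\otimes I_Z)V.
\]

\begin{proposition}\label{prop:markov}
For any $\rho_{AY}$ and $V$ as above, $I(A;Z\mid R)=0$ holds if and
only if there is a unital $*$-homomorphism
$\pi:\mathcal M(\mathsf S_Y)\to\mathcal N_R$ with
\begin{equation}
 Vm=(\pi(m)\otimes I_Z)V\qquad(m\in\mathcal M(\mathsf S_Y)).
 \label{eq:intertwine}
\end{equation}
In that case $\mathcal T^*$ restricts to a $*$-isomorphism from
$\mathcal M(\mathsf S_R)$ onto $\mathcal M(\mathsf S_Y)$, and one may
take $\pi$ to be its inverse.
\end{proposition}

\begin{proof}
For $x\in\mathcal N_R$, put
\[
 \delta(x):=(x\otimes I_Z)V-V\mathcal T^*(x).
\]
Then $\mathcal T^*(x^*x)=\mathcal T^*(x)^*\mathcal T^*(x)
+\delta(x)^*\delta(x)$. Use this identity in the second term of
\eqref{eq:quadratic}, and the Schwarz inequality in the first. For
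$F\in\mathcal F_0$, this gives
\begin{equation}
 q_t^{R|F}(x)\ge q_t^{Y|F}(\mathcal T^*(x))
 +t\,\bigl\|\delta(x)\rho_Y^{1/2}\bigr\|_2^2.
 \label{eq:comparison}
\end{equation}
In particular $v_t^{R|F}\ge v_t^{Y|F}$. By \eqref{eq:integral},
\begin{equation}
 \begin{aligned}
 d_F&:=D(\rho_{Y|F}\|\rho_Y)-D(\rho_{R|F}\|\rho_R)\\
 &=\int_0^\infty\bigl(v_t^{R|F}-v_t^{Y|F}\bigr)\frac{dt}{t}\ge0.
 \end{aligned}
 \label{eq:gap}
\end{equation}

Assume $I(A;Z\mid R)=0$. For $F\in\mathcal F_0$, measure
$\{F,I_A-F\}$ on $A$ and call the outcome $X$. The mutual
information $I(X;RZ)=I(X;Y)$ is the average relative entropy of the
two conditional states with respect to $\rho_Y$, and likewise for
$I(X;R)$. Strong subadditivity thus gives
\[
 0\ge I(X;Z\mid R)=p_Fd_F+(1-p_F)\,d_{I_A-F}.
\]
Since $I_A-F\in\mathcal F_0$, both terms are nonnegative, and
$d_F=0$. The integrand in \eqref{eq:gap} is continuous and
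nonnegative, so $v_t^{R|F}=v_t^{Y|F}$ for all $t>0$. Taking
$x=x_t^{R|F}$ in \eqref{eq:comparison} now forces
$\mathcal T^*(x)=x_t^{Y|F}$ and $\delta(x)=0$. In other words,
\[
 \bigl(x_t^{R|F}\otimes I_Z\bigr)V=Vx_t^{Y|F}.
\]

Decompose $\rho_{AY}$ and $\rho_{AR}$ as in \eqref{eq:blocks} and
\eqref{eq:blocks-R}. Lemma~\ref{lem:schur} applies to each Kraus
operator $(I_R\otimes\langle z|)V$, where $|z\rangle$ runs over an
orthonormal basis of $\mathcal H_Z$. Therefore
\begin{equation}
 V=\bigoplus_jI_{L_j}\otimes V_j,\qquad
 V_j:G_j\to G'_j\otimes\mathcal H_Z.
 \label{eq:V-blocks}
\end{equation}
If $G'_j=0$, then $G_j=0$ because $V$ is injective. If $G_j=0$, then
$\rho_R=\mathcal T(\rho_Y)$ vanishes on $L_j\otimes G'_j$, so
$G'_j=0$. The same blocks thus occur in both states. By
Proposition~\ref{prop:algebra},
\[
 \pi\Bigl(\bigoplus_jm_j\otimes I_{G_j}\Bigr)
 :=\bigoplus_jm_j\otimes I_{G'_j}
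\]
is a $*$-isomorphism from $\mathcal M(\mathsf S_Y)$ onto
$\mathcal M(\mathsf S_R)$. It satisfies \eqref{eq:intertwine} by
\eqref{eq:V-blocks}. Applying $V^*$ to \eqref{eq:intertwine} gives
$\mathcal T^*(\pi(m))=m$, so $\mathcal T^*$ restricts to $\pi^{-1}$.

Conversely, let a unital $*$-homomorphism $\pi$ satisfy
\eqref{eq:intertwine}. Again $\mathcal T^*(\pi(m))=m$. The unital
completely positive map $\Lambda:=\pi\circ\mathbb E_Y$ then has
$\mathcal T^*\circ\Lambda=\mathbb E_Y$. By \eqref{eq:preservation},
the channel $\Lambda^*$ on $R$ takes $\rho_{AR}$ to $\rho_{AY}$.
Hence $I(A;RZ)=I(A;Y)\le I(A;R)$, and $I(A;Z\mid R)=0$.
\end{proof}

From now on let $Y=BCD$ and $\Mcom:=\mathcal M(\mathsf S_Y)$. For
$(R,Z)=(BD,C)$ or $(CD,B)$, the supported adjoint of the partial
trace is $\mathcal T_R^*(x)=P_Y(x\otimes I_Z)P_Y$.

\begin{theorem}[Common sufficient algebra {\cite[Theorem~1]{HZ2}}]
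\label{thm:common}
If $\rho_{ABCD}$ satisfies \eqref{eq:double-markov}, then
\[
 \Mcom=\mathcal T_{BD}^*\bigl(\mathcal M(\mathsf S_{BD})\bigr)
 =\mathcal T_{CD}^*\bigl(\mathcal M(\mathsf S_{CD})\bigr),
\]
and for $R=BD,CD$ the restriction of $\mathcal T_R^*$ to
$\mathcal M(\mathsf S_R)$ is a $*$-isomorphism onto $\Mcom$.
Moreover, some conditional expectation $\mathbb E_Y$ from
$\mathcal N_Y$ onto $\Mcom$ preserves every $\phi_{Y|F}$,
$F\in\mathcal F_+$, and satisfies
$(\operatorname{id}_A\otimes\mathbb E_Y^*)(\rho_{ABCD})=\rho_{ABCD}$.
\end{theorem}

\begin{proof}
For each choice of $(R,Z)$, apply Proposition~\ref{prop:markov} to
the inclusion $V:\mathcal K_Y\to\mathcal H_R\otimes\mathcal H_Z$,
for which $\mathcal T^*=\mathcal T_R^*$.
Proposition~\ref{prop:algebra} provides $\mathbb E_Y$.
\end{proof}

\subsection{Representation on an output subsystem}
For a finite register $J$, let $\mathcal D_J$ be its algebra of
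diagonal matrices. Call an isometry
$U:\mathcal K_Y\to\mathcal H_{BCJD}$ \emph{admissible} if its output
$\Omega:=U\rho_{AY}U^*$ is classical on $J$, that is, commutes with
$\mathcal D_J$. The $ABCD$ marginal of $\Omega$ may differ from
$\rho_{ABCD}$. Write $P_{JD}$ for the support projection of
$\Omega_{JD}$. The next theorem is stated in \cite{HZ2} under
\eqref{eq:double-markov}, which the proof does not need.

\begin{theorem}[Representations {\cite[Theorem~2]{HZ2}}]
\label{thm:representation}
Let $\rho_{ABCD}$ be a state with minimal decomposition
\eqref{eq:blocks}. For a fixed $J$ and a fixed admissible $U$, the
following are equivalent.
\begin{enumerate}
\item[1)] $I(A;BC\mid JD)_\Omega=0$.
\item[2)] There is an injective $*$-representation
\[
 \pi_U:\Mcom\to
 P_{JD}\bigl(\mathcal D_J\otimes\mathcal L(\mathcal H_D)\bigr)P_{JD}
\]
with $\pi_U(P_Y)=P_{JD}$ and $Um=(I_{BC}\otimes\pi_U(m))U$ for all
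$m\in\Mcom$.
\end{enumerate}
The following three statements are also equivalent.
\begin{enumerate}
\item[a)] For some finite $J$, some admissible $U$ satisfies 1).
\item[b)] For some finite $J$, an injective $*$-homomorphism $\pi$
maps $\Mcom$ into $\mathcal D_J\otimes\mathcal L(\mathcal H_D)$ and
is unital on its support $\pi(P_Y)\mathcal H_{JD}$.
\item[c)] $\dim L_j\le\dim\mathcal H_D$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q_\ell=|\ell\rangle\langle\ell|_J\otimes I_D$. These
projections commute with $\Omega_{AJD}$ and hence with $P_{JD}$. The
target of $\pi_U$ in 2) is therefore a unital $*$-subalgebra
$\mathcal B$ of $\mathcal N_{JD}$. The unital completely positive
map $x\mapsto\sum_\ell Q_\ell xQ_\ell$ sends $\mathcal N_{JD}$ into
$\mathcal B$ and preserves all conditional states on $JD$. So
$\mathcal B$ is sufficient and contains
$\mathcal M(\mathsf S_{JD})$. Proposition~\ref{prop:markov} with
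$V=U$, $R=JD$ and $Z=BC$ now shows that 1) and 2) are equivalent.

The remaining implications are elementary, and we argue as in
\cite{HZ2}. If a) holds, then $\pi_U$ gives b), because
$P_{JD}\in\mathcal D_J\otimes\mathcal L(\mathcal H_D)$.

Suppose b) holds. By \eqref{eq:algebra}, each $\mathcal L(L_j)$ is a
summand of $\Mcom$. Since $\pi$ is injective, some diagonal block of
$\pi$ is a nonzero $*$-representation of $\mathcal L(L_j)$ on
$\mathcal H_D$. Such a representation has dimension at least
$\dim L_j$, which gives c).

Suppose c) holds. Choose isometries $W_j:L_j\to\mathcal H_D$,
orthonormal eigenbases $\{\eta_{jr}\}_r$ of the $\tau_j$, and a unit
vector $|0\rangle_{BC}$. Label $J$ by the pairs $(j,r)$ and set
\[
 U(\xi\otimes\eta_{jr})
 :=|0\rangle_{BC}\otimes|j,r\rangle_J\otimes W_j\xi
 \qquad(\xi\in L_j).
\]
This is an isometry. It is admissible because $\rho_{AY}$ is block
diagonal in $(j,r)$. The output is the product of a pure state on
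$BC$ and a state on $AJD$, so 1) holds. This gives a).
\end{proof}

\section{Applications to double Markovity}\label{sec:applications}
The main implications of \cite[Theorems~1 and~2]{HZ1} follow from
\eqref{eq:intertwine} by the commutation arguments of
\cite[Section~IV]{HZ2}. We write $\pi_R$ for the inverse of the
isomorphism in Theorem~\ref{thm:common}. By \eqref{eq:intertwine},
$\pi_R(m)\otimes I_Z$ acts on $\mathcal K_Y$ as $m$.

\subsection{Three parties}
\begin{proposition}[cf. {\cite[Theorem~1]{HZ1}}]
If $I(A;C\mid B)=I(A;B\mid C)=0$, there are projective measurements
on $B$ and on $C$ such that recording either outcome in $J$ gives
the same state $\Omega$, with $\Tr_J\Omega=\rho_{ABC}$ and
$I(A;BC\mid J)_\Omega=0$.
\end{proposition}

\begin{proof}
Take $D$ one dimensional. For $m,m'\in\Mcom$, the operators
$\pi_B(m)\otimes I_C$ and $I_B\otimes\pi_C(m')$ commute, and so do
their restrictions $m$ and $m'$. Thus every $L_j$ is one
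dimensional, and each $\omega_j$ is a state on $A$. For $R=B,C$, the
projections $\pi_R(\Pi_j)$ sum to $P_R$. Add $I_R-P_R$ to one of
them to obtain a measurement on $R$. Its projections act on
$\mathcal K_Y$ as the $\Pi_j$. Both recordings therefore give
$\Omega=\sum_j\omega_j\otimes\tau_j\otimes|j\rangle\langle j|_J$,
which has the stated properties.
\end{proof}

\subsection{A marginal of full rank}
\begin{proposition}[cf. {\cite[Theorem~2]{HZ1}} and \cite{HZ2}]
If \eqref{eq:double-markov} holds and $\rho_{BCD}$ has full rank,
then $I(A;BC\mid D)=0$.
\end{proposition}

\begin{proof}
Here $\mathcal K_Y=\mathcal H_{BCD}$, so each $m\in\Mcom$ equals
both $\pi_{BD}(m)\otimes I_C$ and $I_B\otimes\pi_{CD}(m)$. It
commutes with all operators on $B$ and on $C$, and hence has the
form $I_{BC}\otimes\pi(m)$. The map $\pi$ is a unital
$*$-homomorphism. Apply Proposition~\ref{prop:markov} with $R=D$,
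$Z=BC$ and $V$ the identity.
\end{proof}

\section{Discussion}\label{sec:discussion}
The argument works because a component of $k$ intertwines all the
conditional states $\rho_{Y|F}$ and $\rho_{R|F}$ up to one positive
factor, as expressed by \eqref{eq:scaled}. On normalized irreducible
blocks, the trace forces the remaining factor to be one, and Schur's
lemma applies. No regularization is needed, since the effects in
$\mathcal F_0$ already give invertible conditional states and
determine the joint state.

The structure theorems that \cite{HZ1,HZ2} take as input come out as
consequences of \eqref{eq:V-blocks}. If $I(A;Z\mid R)=0$, that
equation gives
\[
 \rho_{ARZ}=\bigoplus_j\omega_j\otimes V_j\tau_jV_j^*,
\]
which is the decomposition of Hayden, Jozsa, Petz and Winter
\cite{HJPW}, and $\Lambda^*$ is a recovery channel. If a channel on
$\mathcal N_Y$ fixes $\rho_{AY}$, then its Stinespring isometry has
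$I(A;R)=I(A;Y)$, with $R$ a copy of $Y$. By \eqref{eq:V-blocks}, its
Kraus operators act only on the spaces $G_j$. This is the
Koashi--Imoto preservation theorem \cite{KI} for the conditional
states.

Finite dimensionality is used to split the state into irreducible
blocks, to expand the minimizers, and to decompose $k$ into
eigenvectors of $\Delta$. The proof makes no claim about infinite
dimensions or about approximate Markov conditions.

\begin{thebibliography}{99}

\bibitem{HZ1}
M. Hayashi and J. Zhao, ``Double Markovity for quantum systems,''
arXiv:2601.09995, 2026.

\bibitem{HZ2}
M. Hayashi and J. Zhao, ``Sufficient algebras for conditional double
Markovity,'' arXiv:2611.37023, 2026.

\bibitem{Petz86}
D. Petz, ``Sufficient subalgebras and the relative entropy of states
of a von Neumann algebra,'' \emph{Commun. Math. Phys.}, vol.~105,
pp.~123--131, 1986.

\bibitem{HJPW}
P. Hayden, R. Jozsa, D. Petz, and A. Winter, ``Structure of states
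which satisfy strong subadditivity of quantum entropy with
equality,'' \emph{Commun. Math. Phys.}, vol.~246, pp.~359--374, 2004.

\bibitem{JP}
A. Jen\v{c}ov\'a and D. Petz, ``Sufficiency in quantum statistical
inference,'' \emph{Commun. Math. Phys.}, vol.~263, pp.~259--276,
2006.

\bibitem{KI}
M. Koashi and N. Imoto, ``Operations that do not disturb partially
known quantum states,'' \emph{Phys. Rev. A}, vol.~66, 022318, 2002.

\bibitem{Luczak}
A. {\L}uczak, ``Quantum sufficiency in the operator algebra
framework,'' \emph{Int. J. Theor. Phys.}, vol.~53, pp.~3423--3433,
2014.

\bibitem{Kuramochi}
Y. Kuramochi, ``Minimal sufficient statistical experiments on von
Neumann algebras,'' \emph{J. Math. Phys.}, vol.~58, 062203, 2017,
arXiv:1701.03394.

\bibitem{LW}
L. van Luijk and H. Wilming, ``Sufficiency and Petz recovery for
positive maps,'' arXiv:2604.08380, 2026.

\bibitem{MP}
M. Mosonyi and D. Petz, ``Structure of sufficient quantum
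coarse-grainings,'' \emph{Lett. Math. Phys.}, vol.~68, pp.~19--30,
2004.

\bibitem{GLW}
N. Galke, L. van Luijk, and H. Wilming, ``Sufficiency of R\'enyi
divergences,'' arXiv:2304.12989, 2023.

\bibitem{PW}
W. Pusz and S. L. Woronowicz, ``Form convex functions and the WYDL
and other inequalities,'' \emph{Lett. Math. Phys.}, vol.~2,
pp.~505--512, 1978.

\bibitem{Kosaki}
H. Kosaki, ``Relative entropy of states: a variational expression,''
\emph{J. Operator Theory}, vol.~16, pp.~335--348, 1986.

\bibitem{Donald}
M. J. Donald, ``On the relative entropy,'' \emph{Commun. Math.
Phys.}, vol.~105, pp.~13--34, 1986.

\bibitem{Petz03}
D. Petz, ``Monotonicity of quantum relative entropy revisited,''
\emph{Rev. Math. Phys.}, vol.~15, pp.~79--91, 2003.

\bibitem{JR}
A. Jen\v{c}ov\'a and M. B. Ruskai, ``A unified treatment of
convexity of relative entropy and related trace functions, with
conditions for equality,'' \emph{Rev. Math. Phys.}, vol.~22,
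pp.~1099--1121, 2010, arXiv:0903.2895.

\bibitem{LR}
E. H. Lieb and M. B. Ruskai, ``Proof of the strong subadditivity of
quantum-mechanical entropy,'' \emph{J. Math. Phys.}, vol.~14,
pp.~1938--1941, 1973.

\bibitem{Choi}
M.-D. Choi, ``A Schwarz inequality for positive linear maps on
$C^*$-algebras,'' \emph{Illinois J. Math.}, vol.~18, pp.~565--574,
1974.

\end{thebibliography}
\end{document}
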